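\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\TE}{\mathsf{TE}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cfb}{C_{\mathsf{FB}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Transfer Entropy Optimization on Finite-State Channels:
The Worst-Case Window for Feedforward Capacity
Is Doubly Logarithmic in the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel capacity can be estimated by maximizing, over the input process, the transfer entropy (TE) measured in a window of fixed length. This work determines how long the window must be for indecomposable finite-state channels when the maximization is exact. We first show that no function of the number of states suffices. For every window length there is a four-state channel with binary output whose optimized TE is arbitrarily close to one bit, while its capacity, even with feedback, is arbitrarily close to zero. The same happens with six input letters and a number of states that depends only on the accuracy. We then identify the missing parameter, the mixing time $\tau$. For binary-output channels without feedback and a fixed number of states, at least four, the worst-case window needed for error $\epsilon<1$ has order $\epsilon^{-1}\log\log\tau$ as $\tau\to\infty$. The order $\log\log\tau$ persists with three states when $\epsilon<1/18$, whereas with two states a window independent of $\tau$ suffices. The upper bound connects capacity to the coin problem for read-once branching programs.
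\end{abstract}

\begin{IEEEkeywords}
Transfer Entropy, Channel Capacity, Finite-State Channels, Mixing Time, Probabilistic Automata
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{ransfer} entropy (TE) \cite{schreiber} measures what a window of one process reveals about the present symbol of another, beyond what that process's own recent past reveals. It is the finite-window counterpart of the directed information (DI) rate \cite{massey,monograph}, whose maximum over inputs gives the capacity of many channels with memory.

This relation underlies the capacity estimator of Luxembourg, Tsur and Permuter \cite{treet}. Their method, TREET, estimates the TE of order $l$ with a transformer, trains an input generator to maximize the estimate, and reports the maximum as the capacity. Better networks and more data can bring the reported value closer to the true maximum of the order-$l$ TE. They cannot move that maximum closer to capacity. The distance between the two is the subject of this paper.

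\subsection{Finite-Window Approximations of Capacity}
It is shown in \cite{treet} that the TE equals the DI rate when the joint process satisfies two Markov conditions of order $l$. An experiment there with delayed noise suggests choosing a window that covers the memory of the channel. The generator, however, is not required to respect the Markov conditions. It may produce outputs that look random inside every window and yet carry no information. The earlier estimator of \cite{dine} targets the DI rate itself, through recurrent networks.

A finite window also appears in dual capacity bounds with Markov test distributions \cite{thangaraj} and in their graph-based extensions \cite{huleihel,huleihelfb}. These works obtain computable bounds for given channels. For a hidden Markov process with $n$ states, the bounds of Birch \cite{birch} imply that a window of length $l$ gives the entropy rate to within $(\log n)/(l+1)$, however slowly the chain mixes. One might expect a similar guarantee for capacity. We show that half of it holds and the other half fails.

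The closest negative result is due to Elkouss and P\'erez-Garc\'ia \cite{elkouss}, who let a probabilistic automaton switch a noiseless channel on and off and proved that capacity cannot be approximated by an algorithm. Their channels have a letter that freezes the state, so they do not mix. Their theorem concerns computation and does not bound an exact supremum over all stationary inputs. They ask for quantitative trade-offs between the time scale of the memory and the cost of finding the capacity. We obtain such a trade-off when the cost is the window length. We know of no earlier matching bounds on this length.

\subsection{Contributions}
We consider channels with finite alphabets, $n$ states and finite mixing time $\tau$. The TE is evaluated and maximized exactly, so the results apply to every architecture and training method that attains this objective.
\begin{itemize}
\item We construct, for every window, a four-state channel whose optimized TE is almost one bit and whose feedback capacity is almost zero. With three states the gap can be $1/18-o(1)$ bits. In these examples the input alphabet grows with the window (Theorems~\ref{thm:four} and~\ref{thm:three}).
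\item We obtain a gap of almost one bit with six input letters and a number of states independent of the window (Theorem~\ref{thm:fixed}). Hence the sizes of the alphabets and of the state set do not determine a sufficient window.
\item We prove that, without feedback and for fixed $n$ and output alphabet, the error is $O((\log l+\log\log\tau)/l)$. For $n=2$ the term in $\tau$ is absent (Theorem~\ref{thm:upper}).
\item We conclude that, for binary outputs, fixed $n\ge3$ and small fixed error, the worst-case feedforward window has order $\log\log\tau$ (Corollary~\ref{cor:window}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:background} defines the channels and the optimized TE. Section~\ref{sec:lower} presents the lower bounds on the window, and Section~\ref{sec:upper} presents the matching upper bound. Section~\ref{sec:conclusions} lists what remains open. All proofs are in the Appendix.

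\section{Background}\label{sec:background}
This section fixes the notation and the channel model, defines the quantity under study, and relates it to capacity.

\subsection{Notation}
Logarithms are in base two, except for $\ln$. Entropy, mutual information (MI), Kullback--Leibler divergence and total variation distance are denoted by $\sH$, $\sI$, $\KL$ and $\TV$, with $\TV\le1$. The binary entropy function is $h$. We write $X_i^j=(X_i,\dots,X_j)$, and $X^N$ for the first $N$ symbols of a transmission.

\subsection{Finite-State Channels}
A channel is a kernel $W(y,s'|x,s)$ with finite input alphabet $\cX$, finite output alphabet $\cY$, $|\cY|\ge2$, and $n$ states. Given the past, $(Y_t,S_{t+1})$ has law $W(\cdot|X_t,S_t)$. For an input word $w$, let $M_w(s,s')$ be the probability that $w$ takes the state from $s$ to $s'$.

\begin{definition}[Mixing time]
The mixing time of $W$ is the least $t\ge1$ such that, for all $w\in\cX^t$, any two rows of $M_w$ are within total variation $1/2$.
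\end{definition}

If the mixing time is at most $\tau$, every word of length at least $j\tau$ contracts total variation by a factor $2^{-j}$. Finite mixing time is therefore the same as indecomposability in the sense of Gallager, and we assume it throughout. By \cite[Theorems 4.6.1 and 4.6.4]{gallager}, the following limits then exist and agree:
\begin{equation}\label{eq:gallager}
C=\lim_{N\to\infty}\frac1N\max_{P_{X^N}}\min_s\sI(X^N;Y^N|s)
=\lim_{N\to\infty}\frac1N\max_{P_{X^N}}\max_s\sI(X^N;Y^N|s).
\end{equation}
Here $s$ is the initial state and $C$ is the feedforward capacity. For feedback we use
\[
\Cfb=\limsup_{N\to\infty}\frac1N\max_s\max_{P_{X^N\|Y^{N-1}}}\sI(X^N\to Y^N|s).
\]
This is at least $C$ and bounds every rate achievable with feedback \cite{massey}. We use only the fact that DI is at most $\sH(Y^N)$.

\subsection{Optimized Transfer Entropy}
Let $(X_t)_{t\in\mathbb Z}$ be a stationary input without feedback. As $j\to\infty$, the rows of $M_{X_{t-j}^{t-1}}$ tend to a common limit. This limit is the law of $S_t$ given the input, and it determines a unique stationary joint process.

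\begin{definition}[Optimized TE]
Following \cite{treet}, set
\[
\TE(l)=\sI(X_0^l;Y_l|Y_0^{l-1}),\qquad \TE^\star(l)=\sup\TE(l),
\]
where the supremum is over stationary inputs without feedback.
\end{definition}

\begin{definition}[Worst-case window]
Let $l^\star(n,\tau,\epsilon)$ be the least $l_0$ such that $|\TE^\star(l)-C|\le\epsilon$ for all $l\ge l_0$ and all binary-output channels with at most $n$ states and mixing time at most $\tau$.
\end{definition}

\subsection{Relation to Capacity}
Birch's argument shows that the optimized TE is never far below capacity.

\begin{lemma}[TE and block information]\label{lem:birch}
For every stationary input without feedback, $(l+1)\TE(l)\le\sI(X_0^l,S_0;Y_0^l)$. Moreover,
\[
\TE^\star(l)\ge C-\frac{\log n}{l+1}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:birch}. The rest of the paper concerns overestimation.

\section{Lower Bounds on the Window}\label{sec:lower}
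Our channels transmit bits without noise as long as the input follows a predictable pattern, and they shut down when it does not. The pattern looks random in short windows. The difficulty is to enforce a long pattern with few states.

All inputs used to bound $\TE^\star(l)$ from below are stationary, ergodic and free of feedback, while all capacity bounds allow feedback. The results of this section therefore also apply when TE is optimized with feedback and compared with $\Cfb$.

\subsection{Gated Channels}
A \emph{monitor} is a probabilistic finite automaton with a start state. On each input letter it either raises an \emph{alarm} or moves to a new state.

\begin{definition}[Gated channel]
Fix a monitor, a map $b:\cX\to\{0,1\}$ and $0<p\le1/2$. The states of the gated channel are those of the monitor, called \emph{open}, and one \emph{closed} state. In an open state the output is $b(X_t)$ and the monitor takes a step. An alarm leads to the closed state. In the closed state the output is $0$, and the channel reopens in the start state with probability $p$.
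\end{definition}

Gating by an automaton follows \cite{elkouss}. Here the gate is also very slow, so that it responds to the ratio of two small probabilities, as in the finite-memory tests of Hellman and Cover \cite{hellman}.

Suppose that every two-letter word raises an alarm with probability at least $\gamma$ from every open state. Then two steps lead from any state to the closed state with probability at least $\gamma/4$. The mixing time thus satisfies
\begin{equation}\label{eq:mix}
\tau\le2\lceil4/\gamma\rceil\le10/\gamma .
\end{equation}

\begin{lemma}[Gate]\label{lem:gate}
Let $0<\eta\le1/6$, $N\ge1$, $\cG\subseteq\{0,1\}^N$, $0<\alpha\le\eta^2/N$ and $p=\alpha/\eta$. Suppose that a monitor and a stationary input satisfy the following.
\begin{enumerate}
\item[(i)] For almost every realization of the input, and every $t$, the monitor launched in its start state at any time raises an alarm within $t$ steps with probability at most $\alpha t$.
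\item[(ii)] From every monitor state, each word in $\cX^N$ whose bit string lies outside $\cG$ raises an alarm with probability at least $\alpha N/\eta^2$.
\end{enumerate}
Then, with $B_t=b(X_t)$, the gated channel satisfies, for all $l<N$,
\[
\TE(l)\ge\sH(B_l|B_0^{l-1})-4h(3\eta),\qquad
\Cfb\le3\eta+\frac{1+\log(|\cG|+1)}{N}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:gate}.

\subsection{Channels with Few States}

\begin{theorem}[Four or more states]\label{thm:four}
Fix integers $n\ge4$ and $g\ge1$, and $\epsilon>0$. For every $k\ge1$ there is a channel with $n$ states, $g2^k$ input letters and binary output such that
\[
\Cfb\le\epsilon,\qquad \TE^\star(l)\ge1/g-\epsilon\quad\text{for all }l<gk .
\]
Its mixing time satisfies $\log\tau=O(2^{k/(n-3)}\log 2k)$, with a constant depending on $n,g,\epsilon$.
\end{theorem}

For $n=4$ and $g=1$, the error is almost the largest possible with a binary output. The monitor stores the expected next letter in the logarithms of the probabilities of its rare states, and it compares letters by a variant of Freivalds' equality test \cite{freivalds}. The misleading input is a deterministic cycle with a random phase, so a generator with one symbol of memory can produce it. The proof is in Appendix~\ref{app:four}.

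With one state fewer, the monitor can test order in place of equality. This still gives a constant gap, as proved in Appendix~\ref{app:three}.

\begin{theorem}[Three states]\label{thm:three}
For every $k\ge2$ there is a channel with three states, $2^k$ input letters, binary output and $\log\tau=O(k2^k)$ such that, as $k\to\infty$,
\[
\TE^\star(k-1)\ge\tfrac12-o(1),\qquad \Cfb\le\tfrac49+o(1).
\]
\end{theorem}

\subsection{Channels with Fixed Alphabets}
The failure is not caused by the size of the input alphabet.

\begin{theorem}[Fixed alphabets]\label{thm:fixed}
For every $\epsilon>0$ there are $n_\epsilon$ and $c_\epsilon$ with the following property. For every $m\ge1$ there is a channel with six input letters, binary output and at most $n_\epsilon$ states such that
\[
\Cfb\le\epsilon,\qquad \TE^\star(l)\ge1-\epsilon\quad\text{for all }l<m,
\qquad \log\log\tau\le4m+c_\epsilon .
\]
\end{theorem}

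The monitor now checks that the input repeats an $m$-bit word many times. It encodes a word as a probability, as in \cite{rabin}, and amplifies tiny differences through a race between rare events, as in \cite{freivalds,gimbert}. The main task is to defeat an encoder that passes a few tests quickly and then sends data. A potential function rules this out. The proof is in Appendix~\ref{app:fixed}.

\section{Upper Bound on the Window}\label{sec:upper}
The mixing times allowed in these examples are doubly exponential in the window. We now show that this is unavoidable.

\subsection{Products of Stochastic Matrices}
The tool is a stability property: relative errors in $N$ stochastic matrices of fixed size accumulate only polylogarithmically in $N$.

\begin{lemma}[Multiplicative perturbation]\label{lem:product}
Let $N\ge2$, $\kappa>0$ and $\Lambda=(\lceil2\log N\rceil+2)^{n-1}$. Let $A_t,B_t$ be $n\times n$ stochastic matrices with $|A_t-B_t|\le\kappa\min\{A_t,B_t\}$ entrywise. Then, for every probability vector $\pi$ and every $j\le N$,
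\[
\TV(\pi A_1\cdots A_j,\ \pi B_1\cdots B_j)\le\kappa\Lambda .
\]
\end{lemma}

This is a matrix form of the coin theorem of Brody and Verbin \cite{brody} and Steinberger \cite{steinberger}. We claim no novelty for it. Appendix~\ref{app:product} gives a short proof by their method, with a slightly weaker exponent than Steinberger's.

\subsection{Theoretical Guarantees}

\begin{theorem}[Accuracy of the optimized TE]\label{thm:upper}
There is an absolute constant $c$ with the following property. For every channel with $n$ states and mixing time at most $\tau$, and every $l\ge0$,
\[
-\frac{\log n}{m}\le\TE^\star(l)-C\le c\,n^3\,\frac{\log(2nm\beta)+\log\log2\tau}{m},
\]
where $m=l+1$ and $\beta=\log|\cY|$. If $n=2$, the right side can be replaced by $c\log(2m\beta)/m$.
\end{theorem}

The bound does not depend on the input alphabet. The proof, in Appendix~\ref{app:upper}, has two steps.
\begin{enumerate}
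\item \emph{Resampling.} Give each input block of length $m$ a label, and redraw the blocks given their labels. This turns information that is only apparent in a window into information that is transmitted, at the cost of the entropy of the label.
\item \emph{Tracking.} Choose short labels for which the redrawn input keeps the law of the state close to its original value. For general $n$ we round the logarithms of the entries of $M_w$, a device from \cite{dwork}, and apply Lemma~\ref{lem:product}.
\end{enumerate}

\begin{corollary}[The worst-case window]\label{cor:window}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] $l^\star(2,\tau,\epsilon)=O(\epsilon^{-1}\log(2/\epsilon))$, uniformly in $\tau$.
\item[(b)] If $\epsilon<1/18$, then $l^\star(3,\tau,\epsilon)=\Theta(\log\log\tau)$ as $\tau\to\infty$.
\item[(c)] If $n\ge4$, then
\[
\frac{n-3}{2\epsilon}\le\liminf_{\tau\to\infty}\frac{l^\star(n,\tau,\epsilon)}{\log\log\tau}
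\le\limsup_{\tau\to\infty}\frac{l^\star(n,\tau,\epsilon)}{\log\log\tau}\le\frac{c\,n^3}{\epsilon}.
\]
\item[(d)] If $n$ is fixed and large enough in terms of $\epsilon$, the order is still $\log\log\tau$ when only channels with six input letters are admitted.
\end{enumerate}
\end{corollary}
The derivation is in Appendix~\ref{app:cor}.

\section{Conclusions and Future Work}\label{sec:conclusions}
Maximizing TE over a finite window can report almost one bit for a nearly useless four-state channel. No rule based on the sizes of the alphabets and of the state set prevents large errors. Without feedback and for a fixed number of states and outputs, however, a fixed error in a long window requires a mixing time doubly exponential in that window, and this dependence is exact.

Two gaps remain. First, our lower bounds hold with feedback, but the upper bound is proved only without it. Second, the coefficient of $\epsilon^{-1}\log\log\tau$ is located only between orders $n$ and $n^3$. Our results also concern the exact objective only. They do not bound the samples or the computation needed to maximize it.

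\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:birch}}\label{app:birch}
Let $m=l+1$, $e_j=\sH(Y_j|X_0^j,Y_0^{j-1})$ and $g_j=\sH(Y_j|X_0^j,Y_0^{j-1},S_0)$. By stationarity, $e_j$ decreases to a limit $e$. For $i\le j$, adding $S_{j-i}$ to the conditioning in $e_j$ gives $g_i$, by the Markov property of the channel. Hence $g_i\le e$ for all $i$. The chain rule gives
\[
\sum_{j<m}g_j=\sH(Y_0^l|X_0^l,S_0),\qquad
0\le\sum_{j<m}(e_j-g_j)\le\sI(S_0;X_0^l,Y_0^l)\le\log n .
\]
Since $m\sH(Y_l|Y_0^{l-1})\le\sH(Y_0^l)$ and $me_l\ge\sum_{j<m}g_j$, the first claim follows.

The same relations give $me_l\le\sum_{j<m}e_j\le me+\log n$, and they show that the averages of $g_j$ tend to $e$. As $\sH(Y_l|Y_0^{l-1})$ is at least the output entropy rate,
\[
\TE(l)\ge\lim_{N\to\infty}\frac1N\sI(X_0^{N-1},S_0;Y_0^{N-1})-\frac{\log n}{m}.
\]
Take an input made of independent blocks of length $J$ with a common law, shifted by a uniform phase. Given the phase, each block is independent of the earlier blocks and of the state at its start. Conditioning on that state changes an MI by at most $\log n$. By the chain rule, the limit above is at least $(\min_s\sI(X^J;Y^J|s)-\log n)/J$. Optimize the block law, let $J\to\infty$ and use \eqref{eq:gallager}. \hfill$\square$

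\subsection{Proof of Lemma~\ref{lem:gate}}\label{app:gate}
We use a continuity bound. Suppose that $A,A'$ are binary and $\PP((A,Z)\ne(A',Z'))\le\nu\le1/2$. Conditioning on the indicator of this event gives
\begin{equation}\label{eq:cont}
|\sH(A|Z)-\sH(A'|Z')|\le h(\nu)+\nu\le2h(\nu).
\end{equation}

\subsubsection{Transfer entropy}
Let $q$ be the stationary probability of the closed state. Decompose the event that $S_0$ is open according to the last reopening. By (i),
\[
1\ge qp\sum_{t\ge0}\max\{1-\alpha t,0\}\ge\frac{qp}{2\alpha},
\]
so $q\le2\eta$. By stationarity, closing and reopening at a given step have the same probability $qp$. The channel is therefore open at all times $0,\dots,l$, except with probability at most $2\eta+lp\le3\eta$. Apply \eqref{eq:cont} to both entropies in $\TE(l)$, comparing $Y_0^l$ with $B_0^l$.

\subsubsection{Capacity}
Any causal input law can be realized by making $X_t$ a function of an independent seed and the past outputs. Fix such an encoder and an initial state. Split $JN$ uses into $J$ epochs of length $N$. The expected number of reopenings is at most $JNp\le\eta J$, and that of closings is at most $1+JNp$.

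For an epoch that starts open, the seed and the past determine the word that will be sent if no alarm occurs. Call the epoch \emph{suspicious} if the bit string of this word lies outside $\cG$. By (ii), given the past, a suspicious epoch contains a closing with probability at least $pN/\eta$. The expected number of suspicious epochs is thus at most $\eta J+O(1)$ as $J\to\infty$.

In an epoch that is not suspicious and has no closing or reopening, the output lies in $\cG\cup\{0^N\}$. Use one bit per epoch to indicate whether this is the case. Then
\[
\sH(Y^{JN})\le J\bigl(1+\log(|\cG|+1)\bigr)+N\bigl(3\eta J+O(1)\bigr).
\]
Divide by $JN$ and let $J\to\infty$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}
\subsubsection{The input}
Let $L=g2^k$ and $\cX=\mathbb Z_L$. Take a binary de Bruijn cycle of order $k$, that is, a cyclic string of length $2^k$ containing each $k$-bit word once. Let $b(gi)$ be its $i$th bit, and let $b=0$ on the other letters. The input is $X_t=X_0+t$ with $X_0$ uniform.

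Let $l<gk$. Given that $g$ divides $X_l$, the window contains at most $k$ consecutive bits of the cycle, and these are independent and uniform. Conditioning on $X_l\bmod g$ gives $\sH(B_l|B_0^{l-1})\ge1/g$.

\subsubsection{The monitor}
Choose $\eta\le1/6$ with $4h(3\eta)\le\epsilon$, which also gives $4\eta\le\epsilon$. Put
\[
N=\max\Bigl\{gk,\Bigl\lceil\frac{1+\log(L+1)}{\eta}\Bigr\rceil\Bigr\},\quad
K=\Bigl\lceil\frac{nN}{\eta^2}\Bigr\rceil,\quad
q=\lceil L^{1/(n-3)}\rceil,\quad a=K^{-nq}.
\]
Assign to the letters distinct vectors $v(x)\in\mathbb Z^{n-2}$ whose first $n-3$ coordinates lie in $\{0,\dots,q-1\}$ and whose coordinates sum to zero. Then $aK^{\pm v_j(x)}\le1/K\le1/n$.

The monitor has an idle state, which is the start state, and $n-2$ probe states. On input $x$, probe $j$ raises an alarm with probability $aK^{-v_j(x)}$. The idle state raises none. If there is no alarm, the next state is probe $j$ with probability $aK^{v_j(x+1)}$ and idle with the remaining probability, whatever the current state.

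If a letter $x$ is read without alarm, the next letter $x'$ raises one with probability
\[
a^2\sum_{j=1}^{n-2}K^{v_j(x+1)-v_j(x')}.
\]
For $x'=x+1$ this equals $\alpha:=(n-2)a^2$. Otherwise the exponents are integers, not all zero, with sum zero. One of them is at least $1$, so the probability is at least $Ka^2\ge\alpha N/\eta^2$. Note also that $\alpha\le n/K\le\eta^2/N$.

Lemma~\ref{lem:gate} now applies, with $\cG$ the set of bit strings of the $L$ words $(x,x+1,\dots,x+N-1)$. It gives both information bounds. Finally, \eqref{eq:mix} holds with $\gamma=a^2$, so $\log\tau\le2nq\log K+4$, and $K=O(k)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
Let $L=2^k$ and $\cX=\{1,\dots,L\}$, and let $b$ list a de Bruijn cycle of order $k$. Set $K=L^3$, $a=K^{-L}$ and $p=La^2$. The monitor has an idle start state and one probe.
\begin{itemize}
\item On input $x<L$, the probe raises an alarm with probability $aK^{1-x}$, and the idle state raises none. Without an alarm, the next state is the probe with probability $aK^x$ and idle otherwise.
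\item On input $L$, either state raises an alarm with probability $Lp$ and otherwise moves to idle.
\end{itemize}
For $x,x'<L$, if $x$ is read without alarm, then $x'$ raises one with probability $a^2K^{x+1-x'}$. This equals $p/L$ if $x'=x+1$, and is at least $L^2p$ if $x'\le x$. Bound \eqref{eq:mix} holds with $\gamma=a^3$, so $\log\tau=O(kL)$.

\subsubsection{Transfer entropy}
Send $1,\dots,L$ cyclically with a uniform phase. Let $u(x)=\PP(S_0\text{ open}|X_0=x)$, and let $u$ be its mean. Consecutive values of $u(x)$ differ by at most $Lp$, so $u(x)=u+O(1/L)$. Equating the rates of reopening and closing gives $p(1-u)=p\,u(L)+O(p/L)$. Hence $u(x)=1/2+O(1/L)$ for all $x$.

Let $l=k-1$. The gate switches within the window with probability at most $2kp$. Thus $(X_0^l,Y_0^l)$ is within total variation $o(1)$ of the model $Y_t=G\,b(X_t)$, where $G$ is one fair bit independent of the input. In that model $\sH(Y_l|Y_0^{l-1})\ge\sH(Y_l|Y_0^{l-1},G)=1/2$. Also $\sH(Y_l|X_0^l,Y_0^{l-1})\le2^{-l}$, because any earlier nonzero input bit reveals $G$. By \eqref{eq:cont}, $\TE(l)\ge1/2-o(1)$.

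\subsubsection{Capacity}
Consider $N$ uses of any feedback encoder. We omit terms that vanish as $N\to\infty$ for fixed $k$; they are uniform over encoders. Among the times $t$ at which $S_t$ and $S_{t+1}$ are both open, call $t$ an \emph{advance} if $X_{t+1}>X_t$, a \emph{wrap} if $X_t=L$, and a \emph{violation} otherwise. Let $r,w,v$ be the expected fractions of all times that are of these three kinds. The expected fraction of gate switches is at most $2p$.

The outputs depend on the state only through whether it is open. The alarm probabilities computed above therefore remain valid with feedback. Closings outnumber reopenings by at most one, so
\[
Lp\,w+L^2p\,v\le p(1-r).
\]
Hence $Lw\le1-r$ and $Lv\le1/L$. The increments $X_{t+1}-X_t$ in a run of advances sum to less than $L$, and every run but the last is ended by a wrap, a violation or a switch. The expected sum $s$ of all these increments, per unit time, thus satisfies
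\[
r\le s\le L(w+v+2p)\le1-r+o(1).
\]

Let $Z_t=X_t$ when $S_t$ is open and $Z_t=0$ otherwise. Then $Y_t$ is a function of $Z_t$, so $\sH(Y^N)/N\le\sH(Z_{T+1}|Z_T)$ for a uniform time $T$. Wraps, violations and switches have total probability $O(1/L)$. Indicating them and describing $Z_{T+1}$ when they occur costs $O(k/L)$ bits. In all other cases, either the gate stays closed or there is an advance. A positive integer with mean $\mu$ has entropy at most $\mu h(1/\mu)$, the entropy of the geometric law. Therefore $\sH(Y^N)/N\le s\,h(r/s)+o(1)$, where the first term is read as $0$ if $r=0$.

Describing only the gate and the output bits gives the second bound $\sH(Y^N)/N\le r+o(1)$. This suffices if $r\le4/9$. If $r>4/9$, the first bound is at most $\frac59h(\frac45)+o(1)$, and $\frac59h(\frac45)<0.41$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Let $\eta\le1/32$ be a power of two with $4h(3\eta)\le\epsilon$ and $4\eta+h(12\eta)\le\epsilon$. Let $r$ be an integer with $((1+\eta)/(1+\eta/2))^r\ge2/\eta^2$. Neither depends on $m$. Put
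\begin{gather*}
R_0=\lceil9^{m+1}\eta^{-1}\ln(m/\eta)\rceil,\qquad
R_1=R_0+1+2\log(1/\eta)\le(1+\eta)R_0,\\
a=2^{-R_0},\qquad \mu=\eta^2,\qquad y_1=2^{-R_1}=\frac{a\mu}{2},\qquad
\rho=\frac{y_1^2}{mR_0},\qquad N=\Bigl\lceil\frac{1}{\eta\rho^2}\Bigr\rceil,\qquad \lambda=\frac{\eta^2}{N}.
\end{gather*}
Note that $a,\rho\le\eta$ and $N\ge(m+2)/\eta$.

\subsubsection{The monitor}
A letter consists of a bit, which is its value under $b$, and a mark in $\{0,1,2\}$. A nonzero mark ends a \emph{block}. Mark $2$ also ends a \emph{round}. Let $u_1,\dots,u_R$ be the bit strings of the blocks of a round.

We use two kinds of one-bit registers, restarted at the beginning of each block $u$.
\begin{itemize}
\item The first kind starts at $0$ and is overwritten by each arriving bit with probability $2/3$. It ends at $1$ with probability $\phi(u)=\frac23\sum_iu(i)3^{i-|u|}$. Considering the last differing bit shows that distinct words of length $m$ satisfy $|\phi(u)-\phi(u')|\ge3^{-m}$.
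\item The second kind starts at $1$ and is cleared at each step with probability $2/3$. It ends at $1$ with probability $3^{-|u|}$.
\end{itemize}
At the end of block $j$, form
\[
\xi_j=\tfrac12\bigl[(A_1-A_1')(A_2-A_2')+(E_1-3^{-m})(E_2-3^{-m})\bigr]\in[-1,1].
\]
Here $A_1,A_2$ are registers of the first kind for $u_j$, and $A_1',A_2'$ are stored registers of the first kind for $u_{j-1}$. The registers $E_1,E_2$ are of the second kind for $u_j$. For $j=1$ the first product is omitted, here and in the next formula. Each register has its own randomness and is used in one test only. Given the input, the $\xi_j$ are therefore independent, with means
\[
D_j=\tfrac12\bigl[(\phi(u_j)-\phi(u_{j-1}))^2+(3^{-|u_j|}-3^{-m})^2\bigr]\in[0,1].
\]
Call block $j$ \emph{faulty} if $|u_j|\ne m$, or if $j\ge2$ and $u_{j-1}$ is a different word of length $m$. A faulty block has $D_j\ge9^{-m-1}$.

A \emph{unit} consists of these registers, a lamp, and two flags called \emph{repair} and \emph{damage}. Both flags are raised when a round begins. Each step then proceeds as follows.
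\begin{enumerate}
\item If block $j$ ends, a raised repair flag survives with probability $(1-\xi_j)/2$, and a raised damage flag survives with probability $1/4$.
\item If a round ends, a surviving repair flag turns the lamp off with probability $a$. After that, a surviving damage flag turns it on. We call this the \emph{round update}.
\item In every step, the lamp is finally turned on with probability $\rho$.
\end{enumerate}
The number of states of a unit is an absolute constant. In its start state the lamp is off, and both flags are down until the next round begins.

The monitor consists of $r$ independent units. Whenever all lamps are on at the end of a step, it raises an alarm with probability $\lambda$. Its size depends only on $\epsilon$. To compute the probability of an alarm, we may let the units run on after alarms.

Fix the input and the initial state of a unit. Let $x_t$ be the probability that its lamp is on after step $t$. Call a round \emph{complete} if it begins after the first round update. For a complete round with $R$ blocks, put $y=2^{-R}$ and $\theta=\prod_j(1-D_j)$. The two flags survive it with probabilities $\theta y$ and $y^2$, independently of each other and of the lamp. The round update thus changes the lamp probability from $x$ to $x'=y^2+(1-y^2)(1-a\theta y)x$, and
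\begin{equation}\label{eq:round}
x+y^2(1-x)-a\theta yx\ \le\ x'\ \le\ y^2+(1-a\theta y)x .
\end{equation}

\subsubsection{The input}
Each round consists of $R_1$ copies of a uniform $m$-bit word, drawn independently for each round. The phase is uniform. Any $m$ consecutive bits are independent and uniform, so $\sH(B_l|B_0^{l-1})=1$ for $l<m$.

On this input $\theta=1$ and $y=y_1$. Let $\bar x=(1+\eta/2)\mu$. Between round updates, the lamp probability grows by at most $\sigma:=\rho mR_1\le(1+\eta)y_1^2$. From the start state, it is at most $2\sigma\le\bar x$ until the update of the first complete round. If $x\le\bar x$ before the update of a complete round, then \eqref{eq:round} and $ay_1\mu=2y_1^2$ give
\[
x'\le\bar x+y_1^2-(2+\eta)y_1^2\le\bar x-\sigma .
\]
By induction, $x_t\le\bar x$ always. Condition (i) of Lemma~\ref{lem:gate} holds with $\alpha=\lambda\bar x^{\,r}\le\eta^2/N$.

\subsubsection{Arbitrary inputs}
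Fix any word of length $N$ and any initial state of a unit. Call a position $t>m$ \emph{repeated} if its bit equals the bit at position $t-m$. Let $fN$ be the number of repeated positions. We claim that
\begin{equation}\label{eq:claim}
\frac{\mu^2}{N}\sum_{t=1}^Nx_t^{-2}\le2\eta+\frac{f+\eta}{1-6\eta}.
\end{equation}

Use the potential $\Phi(x)=1/\min\{x,\eta\}$ over steps $2,\dots,N$. We have $x_t\ge\rho$ for all $t\ge1$, and every round update satisfies $x'\ge(1-a)x$.

The last operation of step $t$ replaces a value $x$ by $x_t=x+\rho(1-x)$. It lowers $\Phi$ by at least $\rho(1-\eta)(x_t^{-2}-\eta^{-2})$. Indeed, if $x_t\le\eta$, the decrease is $\rho(1-x)/(xx_t)$. If $x_t>\eta$, the stated bound is negative and $\Phi$ does not increase.

The first round update raises $\Phi$ by at most $2/\rho$. The update of a complete round can raise $\Phi$ only if $x'<\min\{x,\eta\}$. In that case $x\le2\eta$, and \eqref{eq:round} gives
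\[
0<x-x'\le a\theta yx-(1-2\eta)y^2\le\frac{a^2\theta^2x^2}{4(1-2\eta)} .
\]
Positivity forces $y<a$, that is, $R>R_0$. The rise of $\Phi$ is at most $(x-x')/(xx')\le a^2\theta^2/(4(1-3\eta))$.

Since $\Phi(x_1)\le1/\rho$ and $\Phi\ge0$, summation yields
\[
\rho(1-\eta)\sum_{t=2}^N(x_t^{-2}-\eta^{-2})\le\frac3\rho+\frac{a^2}{4(1-3\eta)}\sum\theta^2 ,
\]
where the last sum runs over the complete rounds that end within the word and have $R>R_0$. Now use $a^2\mu^2/(4\rho)=mR_0$, $x_1\ge\rho$ and the choice of $N$ to get
\begin{equation}\label{eq:potential}
\frac{\mu^2}{N}\sum_{t=1}^Nx_t^{-2}\le2\eta+\frac{1}{(1-4\eta)N}\sum mR_0\theta^2 .
\end{equation}

Consider one round in this sum. If it has at least $\eta R_0$ faulty blocks, then $\theta\le\exp(-9^{-m-1}\eta R_0)\le\eta/m$. So $mR_0\theta^2$ is at most $\eta$ times its length. Otherwise, at least $R-1-2\eta R_0\ge(1-2\eta)R_0$ of its blocks are nonfaulty and follow a nonfaulty block. All $m$ positions of such a block are repeated. So $mR_0\theta^2$ is at most the number of repeated positions in the round divided by $1-2\eta$. Altogether $\sum mR_0\theta^2\le N(f+\eta)/(1-2\eta)$, and \eqref{eq:potential} implies \eqref{eq:claim}.

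\subsubsection{Conclusion}
Let $\cG$ be the set of bit strings with $f>1-12\eta$. A string is determined by its first $m$ bits and its set of nonrepeated positions, so $|\cG|\le2^{m+Nh(12\eta)}$.

For a word whose bit string lies outside $\cG$, the right side of \eqref{eq:claim} is at most $1-3\eta\le(1+\eta)^{-2}$. For each unit, the geometric mean of $x_1,\dots,x_N$ is then at least $(1+\eta)\mu$. Let $V$ count the steps after which all lamps are on. By independence of the units and the inequality of arithmetic and geometric means, $\EE V\ge N((1+\eta)\mu)^r$. Since $\lambda N\le1$, the probability of an alarm is
\[
1-\EE(1-\lambda)^V\ge\tfrac12\lambda\,\EE V\ge\alpha N/\eta^2,
\]
by the choice of $r$. This is condition (ii).

Lemma~\ref{lem:gate} gives $\TE^\star(l)\ge1-\epsilon$ for $l<m$, and $\Cfb\le3\eta+(m+2)/N+h(12\eta)\le\epsilon$. Bound \eqref{eq:mix} holds with $\gamma=\lambda\rho^r$. Thus $\log\tau=O(R_0)=O(9^m\log2m)$, with constants depending only on $\epsilon$. \hfill$\blacksquare$

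\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}
\subsubsection{Branching programs}
A program of width $n$ and length $j$ has sets $V_0,\dots,V_j$ of size at most $n$, a start vertex in $V_0$, maps $F_t^\pm:V_{t-1}\to V_t$, and a payoff $V_j\to[0,1]$. Let $f(\sigma)$ be the payoff reached by applying $F_1^{\sigma_1},\dots,F_j^{\sigma_j}$, where the signs $\sigma_t$ are independent and uniform. Let $D_n$ be the supremum of $\sum_t\EE[\sigma_tf(\sigma)]$ over programs of width $n$ and length at most $N$. Each term is at most $1/2$, and $D_1=0$. We show that $D_n\le\Lambda$.

Let $u_t(v)$ be the expected payoff from $v\in V_t$. Order each $V_t$ so that $u_t$ is nondecreasing. We have
\[
\EE[\sigma_tf]=\tfrac12\sum_{v\in V_{t-1}}\PP(v\text{ is reached})\bigl(u_t(F_t^+v)-u_t(F_t^-v)\bigr).
\]
Exchanging $F_t^+v$ and $F_t^-v$ changes neither the reaching probabilities nor the expected payoffs. We may thus assume that $F_t^+v\ge F_t^-v$ for all $t,v$, as this can only increase the sum.

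Call layer $t$ \emph{active} if $F_t^+\ne F_t^-$. Other layers contribute zero. Two bijections that are ordered pointwise are equal. Hence, in an active layer, at least one of the two maps has an image of size at most $n-1$. Call the layer \emph{narrow} when $\sigma_t$ selects such a map.

Let $k=\lceil2\log N\rceil$ and number the active layers consecutively. The last $k$ contribute at most $k/2$. Split the others into $k+1$ classes by their number modulo $k+1$. Fix a class and condition on all signs outside it. With probability at least $1-N2^{-k}\ge1-1/N$, each layer of the class is followed by a narrow layer among the next $k$ active ones. Cutting just after these narrow layers gives a program of width $n-1$ in the remaining signs. The class therefore contributes at most $D_{n-1}+\frac1N\cdot\frac N2$. It follows that
\[
D_n\le(k+1)(D_{n-1}+\tfrac12)+\tfrac k2 .
\]
So $D_n+1\le(k+2)(D_{n-1}+1)$, and $D_n\le\Lambda$.

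\subsubsection{Matrices}
For $\theta\in[0,1]$, let $A_t^\theta=A_t+\theta(B_t-A_t)$ and $G_t^\pm=A_t^\theta\pm(B_t-A_t)/\kappa$. By hypothesis, the $G_t^\pm$ are stochastic. Every stochastic matrix is a mixture of deterministic maps. Hence, for a column vector $g\in[0,1]^n$, the function $f(\sigma)=\pi G_1^{\sigma_1}\cdots G_j^{\sigma_j}g$ is a mixture of payoffs of programs of width $n$. Therefore
\[
\frac{d}{d\theta}\,\pi A_1^\theta\cdots A_j^\theta g=\kappa\sum_t\EE[\sigma_tf(\sigma)]\le\kappa\Lambda .
\]
Integrate over $\theta$ and maximize over $g$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The lower bound is in Lemma~\ref{lem:birch}. For the upper bound, fix a stationary input and put $\delta=1/\lceil4nm\beta\rceil$.

Let $w_i=X_{im}^{im+m-1}$, and let $\pi_i$ be the law of $S_{im}$ given the input, so that $\pi_{i+1}=\pi_iM_{w_i}$. Let $W_{w,s}$ be the law of the $m$ outputs produced by the word $w$ from state $s$. Let $Q$ be the law of $Y_0^l$, and let $Q'$ be the average of $Q$ and the uniform law on $\cY^m$. Define
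\[
d(w,s)=\KL(W_{w,s}\|Q')\in[0,m\beta+1].
\]
By Lemma~\ref{lem:birch},
\begin{equation}\label{eq:d}
m\TE(l)\le\sI(w_0,S_0;Y_0^l)\le\EE\sum_s\pi_0(s)d(w_0,s).
\end{equation}

\subsubsection{Resampling}
The \emph{profile} of block $i$ is the list of the integers $\lfloor d(w_i,s)\rfloor$ and $\lfloor\pi_i(s)/\delta\rfloor$ over all states $s$. A \emph{label} $U_i$ is a fixed finite-valued function of $(w_i,\pi_i,\omega_i)$ that determines the profile. Here the $\omega_i$ are auxiliary independent uniform variables. For a label value $u$ of probability $P(u)>0$, let $P_u$ be the law of $w_0$ given $U_0=u$. Two values are \emph{equivalent} if they have the same profile and the same probability. A set of values of total probability at most $2\delta$ may be declared \emph{exceptional}.

Let $\Omega$ denote the whole original input together with the $\omega_i$. A \emph{resampling} builds new blocks $\tilde w_0,\tilde w_1,\dots$ as follows.
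\begin{itemize}
\item If $U_i$ is exceptional, set $\tilde w_i=w_i$.
\item Otherwise, choose a value $\tilde U_i$ equivalent to $U_i$, as a function of $\Omega$ and the earlier new blocks. Draw $\tilde w_i$ from $P_{\tilde U_i}$ with fresh randomness.
\end{itemize}
Set $\tilde\pi_0=\pi_0$ and $\tilde\pi_{i+1}=\tilde\pi_iM_{\tilde w_i}$.

\begin{lemma}[Resampling]\label{lem:resample}
If some resampling satisfies $\TV(\tilde\pi_i,\pi_i)\le7\delta$ almost surely for all $i\ge0$, then
\[
m\TE(l)\le mC+\sH(U_0)+\log(n/\delta)+7 .
\]
\end{lemma}

\begin{proof}
Let $Q_{u,s}=\sum_wP_u(w)W_{w,s}$. The MI between a block of law $P_u$ and its output from state $s$ is
\[
F(u,s)=\sum_wP_u(w)d(w,s)-\KL(Q_{u,s}\|Q')\in[0,m\beta].
\]
If the profile of $u$ implies $\pi_0(s)\ge\delta$, then $Q\ge\delta P(u)Q_{u,s}$ pointwise. The last divergence is then at most $\log(2/(\delta P(u)))$. Thus, whenever $U_i$ is not exceptional and $\pi_i(s)\ge\delta$,
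\[
F(\tilde U_i,s)\ge d(w_i,s)-\log\frac{4}{\delta P(U_i)} .
\]
Let $F_i=\sum_s\tilde\pi_i(s)F(\tilde U_i,s)$, with $F_i=0$ for exceptional $U_i$. We incur three losses: replacing $\tilde\pi_i$ by $\pi_i$, dropping the states with $\pi_i(s)<\delta$, and dropping the exceptional labels. In expectation they total at most $(7+n+2)\delta(m\beta+1)\le5$. With \eqref{eq:d},
\begin{equation}\label{eq:Fi}
\EE F_i\ge m\TE(l)-\sH(U_0)-\log(1/\delta)-7 .
\end{equation}

Now fix $\Omega$. Send $J$ new blocks through the channel, from an independent initial state of law $\pi_0$. Let $\tilde S_i$ be the state before block $i$ and $\tilde Y_i$ the output of that block. Given $\tilde w_0^{i-1}$, the state $\tilde S_i$ has law $\tilde\pi_i$ and is independent of $\tilde w_i$. Hence
\[
\sI(\tilde w_0^{J-1};\tilde Y_0^{J-1})
\ge\sum_{i<J}\bigl(\sI(\tilde w_i;\tilde Y_i|\tilde w_0^{i-1},\tilde S_i)-\log n\bigr)
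=\sum_{i<J}\bigl(\EE[F_i|\Omega]-\log n\bigr).
\]
The left side can only increase on conditioning on the independent state $\tilde S_0$. By \eqref{eq:gallager}, it is at most $Jm(C+o(1))$, uniformly in $\Omega$. Average over $\Omega$, apply \eqref{eq:Fi}, and let $J\to\infty$.
\end{proof}

\subsubsection{Tracking with $n$ states}
We may take $\tau$ to be an integer. Let $N=\tau\lceil\log(1/\delta)\rceil$, let $\Lambda$ be as in Lemma~\ref{lem:product}, and put $\kappa=\delta/\Lambda$ and $\zeta=\kappa/(nN)$. Partition $[0,1]$ using $[0,\zeta]$ and the intervals $(\zeta(1+\kappa)^{j-1},\zeta(1+\kappa)^j]$, $j\ge1$. This needs $\Gamma\le2+2\kappa^{-1}\ln(1/\zeta)$ cells. The label consists of the profile and the cells of the $n^2$ entries of $M_{w_i}$. No value is exceptional, and $\tilde U_i=U_i$.

The matrices $M_{w_i}$ and $M_{\tilde w_i}$ have their entries in the same cells. In both, delete the entries that are at most $\zeta$ and renormalize the rows. This moves each row by at most $n\zeta\le\kappa$ in total variation. Corresponding remaining entries then have ratio at most $(1+\kappa)/(1-\kappa)\le1+4\kappa$. By Lemma~\ref{lem:product}, the two products over at most $N$ consecutive blocks, applied to the same vector, differ by at most
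\[
2Nn\zeta+4\kappa\Lambda\le6\delta .
\]
This bounds $\TV(\tilde\pi_i,\pi_i)$ for $i\le N$. For $i>N$, the difference between $\tilde\pi_{i-N}$ and $\pi_{i-N}$ adds at most $\delta$, by mixing. So Lemma~\ref{lem:resample} applies. Since $\log\Gamma=O(n\log(\delta^{-1}\log2\tau))$,
\[
\sH(U_0)\le n^2\log\Gamma+n\log\bigl((m\beta+2)(1+1/\delta)\bigr)
=O\bigl(n^3\log(\delta^{-1}\log2\tau)\bigr).
\]
This proves the general bound.

\subsubsection{Tracking with two states}
Identify a state law with a number $\pi\in[0,1]$. A block acts by $\pi\mapsto\pi+\lambda(z-\pi)$ for some $\lambda,z\in[0,1]$, possibly followed by the reflection $\pi\mapsto1-\pi$. Fix one such representation for each word. Call the block \emph{fast} if $\lambda>\delta$ and \emph{slow} otherwise.

The \emph{type} of a block records its profile, whether there is a reflection, $\lfloor z/\delta\rfloor$, and whether it is fast. For a fast block it also records $\lfloor\lambda/\delta^2\rfloor$. Each fast type is a label. Each slow type is split into $1/\delta$ labels of equal probability, in increasing order of $\lambda$, with ties broken by $\omega_i$. The first and last labels of each slow type are exceptional. There are $\delta^{-O(1)}$ labels, so $\sH(U_0)=O(\log(2m\beta))$.

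We keep $e=\tilde\pi_i-\pi_i$ in $[-3\delta,3\delta]$. Let $\tilde\lambda,\tilde z$ be the parameters of the new block. It has the same type as the original one, and a common reflection preserves $|e|$. So it suffices to bound
\[
e'=e+\tilde\lambda(\tilde z-\tilde\pi_i)-\lambda(z-\pi_i).
\]
For an exceptional block, $e'=(1-\lambda)e$. For a fast block, take $\tilde U_i=U_i$. Then
\[
|e'|\le(1-\lambda)|e|+\lambda\delta+\delta^2\le(1-\lambda)|e|+2\lambda\delta\le3\delta .
\]
For a slow block that is not exceptional, take as $\tilde U_i$ one of the two adjacent labels of its type. The lower one guarantees $\tilde\lambda\le\lambda$, and the upper one guarantees $\tilde\lambda\ge\lambda$. Choose so that $e(\tilde\lambda-\lambda)(z-\pi_i)\le0$. We always have $|e'-e|\le2\delta$, which settles the case $|e|\le\delta$. If $e>\delta$, then $\tilde z-\tilde\pi_i\le z-\pi_i$, so
\[
\tilde\lambda(\tilde z-\tilde\pi_i)\le\tilde\lambda(z-\pi_i)\le\lambda(z-\pi_i),
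\]
and $-\delta\le e'\le e$. The case $e<-\delta$ is symmetric. Lemma~\ref{lem:resample} now gives the two-state bound. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:window}}\label{app:cor}
All upper bounds follow from Theorem~\ref{thm:upper}; a one-state channel has $\tau=1$. For the lower bounds, recall that $C\le\Cfb$.

In (b), use Theorem~\ref{thm:three} with $k=(1-o(1))\log\log\tau$.

In (c), let $g=\lceil1/\epsilon\rceil-1$, so that $1/g>\epsilon$ and $g\ge1/(2\epsilon)$. Apply Theorem~\ref{thm:four} with accuracy $(1/g-\epsilon)/3$. Its mixing bound allows $k=(n-3-o(1))\log\log\tau$, and the error at $l=gk-1$ exceeds $\epsilon$.

In (d), apply Theorem~\ref{thm:fixed} with accuracy $(1-\epsilon)/3$ and $m=\frac14\log\log\tau-O(1)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{schreiber} T. Schreiber, ``Measuring information transfer,'' \emph{Phys. Rev. Lett.}, vol. 85, 2000.
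\bibitem{massey} J. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.
\bibitem{monograph} D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
\bibitem{treet} O. Luxembourg, D. Tsur, and H. Permuter, ``TREET: TRansfer Entropy Estimation via Transformers,'' arXiv:2402.06919, 2024.
\bibitem{dine} D. Tsur, Z. Aharoni, Z. Goldfeld, and H. Permuter, ``Neural estimation and optimization of directed information over continuous spaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{thangaraj} A. Thangaraj, ``Dual capacity upper bounds for noisy runlength constrained channels,'' arXiv:1609.00189, 2016.
\bibitem{huleihel} B. Huleihel, O. Sabag, H. Permuter, N. Kashyap, and S. Shamai, ``Computable upper bounds on the capacity of finite-state channels,'' arXiv:1911.02113, 2019.
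\bibitem{huleihelfb} B. Huleihel, O. Sabag, Z. Aharoni, and H. Permuter, ``The duality upper bound for finite-state channels with feedback,'' arXiv:2401.05102, 2024.
\bibitem{birch} J. J. Birch, ``Approximations for the entropy for functions of Markov chains,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
\bibitem{elkouss} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Communications}, vol. 9, 2018.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{hellman} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{freivalds} R. Freivalds, ``Probabilistic two-way machines,'' in \emph{Proc. MFCS}, 1981.
\bibitem{rabin} M. O. Rabin, ``Probabilistic automata,'' \emph{Information and Control}, vol. 6, 1963.
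\bibitem{gimbert} H. Gimbert and Y. Oualhadj, ``Probabilistic automata on finite words: Decidable and undecidable problems,'' in \emph{Proc. ICALP}, 2010.
\bibitem{brody} J. Brody and E. Verbin, ``The coin problem and pseudorandomness for branching programs,'' in \emph{Proc. FOCS}, 2010.
\bibitem{steinberger} J. Steinberger, ``The distinguishability of product distributions by read-once branching programs,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2013.
\bibitem{dwork} C. Dwork and L. Stockmeyer, ``A time complexity gap for two-way probabilistic finite-state automata,'' \emph{SIAM J. Comput.}, vol. 19, 1990.
\end{thebibliography}

\end{document}
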